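# The count-min guarantee without the factor *e*: harmonic weights and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The count-min sketch of Cormode and Muthukrishnan never underestimates an entry of a non-negative vector $\boldsymbol a\in\mathbb R^n$, and overestimates it by more than $\varepsilon\|\boldsymbol a\|_1$ with probability at most $\delta$. It uses about $(e/\varepsilon)\ln(1/\delta)$ counters. We show that, as $\varepsilon,\delta\to0$, the optimal leading constant for this guarantee is 1. With fully random hashing and suitably unequal increments, $\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ counters suffice. Every linear sketch whose size is independent of $n$ needs $(\varepsilon^{-1}-1)\ln(1/\delta)$. The constant 1 is also attained with integer increments, pairwise independent hash functions and small random tables. For sufficiently large universe and total count, this determines the number of bits needed for point queries on streams with deletions up to a factor $1+o(1)$.

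## 1. Introduction

Let $\boldsymbol a=[a_1,\dots,a_n]$ be a vector that starts at zero and is changed by a stream of updates. The update $(i,c)$ adds $c$ to $a_i$. Updates may have either sign, but the entries stay non-negative. We want a small summary which, given $i$, returns an estimate $\hat a_i$ satisfying

$$a_i\le \hat a_i\ \text{ always},\qquad \Pr\big[\hat a_i>a_i+\varepsilon\|\boldsymbol a\|_1\big]\le\delta. \tag{1}$$

We call (1) the *count-min guarantee*. The count-min (CM) sketch of Cormode and Muthukrishnan [5] provides it with $\lceil\ln(1/\delta)\rceil$ rows of $\lceil e/\varepsilon\rceil$ counters. Small explicit constants were one of the stated aims of that paper, and its authors chose $e$ because it minimizes the space in their analysis. We ask how much of this space the guarantee itself requires.

Earlier work leaves room on both sides.

- Better hash functions help only a little. On a set of equally frequent items the CM sketch acts as a Bloom filter [2], so even with fully random hashing its constant is at least $1/\ln^2 2\approx2.08$.
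- Lower bounds for heavy hitters and sparse recovery [8,11] are stated up to unspecified constants, so they do not say whether a different sketch could do better.

We modify the CM sketch so that an item writes to $r$ cells of the same row, with increments

$$\frac1r,\qquad \frac1r+\frac1{r-1},\qquad\dots,\qquad \frac1r+\dots+\frac12+1 .$$

We call this the *harmonic* sketch. Our results are as follows.

1. With fully random hashing and randomly perturbed increments, $\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ counters give (1) for all $\varepsilon,\delta$ and $n$. An update touches fewer than $\ln(1/\delta)+3$ counters (Theorem 2).
2. Any linear sketch that gives (1) on real non-negative vectors, with size independent of $n$, needs $(\varepsilon^{-1}-1)\ln(1/\delta)$ counters (Corollary 1).
3. As $\varepsilon,\delta\to0$, the leading constant 1 is attained with integer increments and with hash functions built from pairwise independent ones and small random tables. This includes the space for the hash functions (Theorem 3).
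4. Consider integer streams with $\|\boldsymbol a\|_1\le N$. If $\varepsilon,\delta\to0$, $\varepsilon N\to\infty$ and $n\ge1/(\varepsilon\delta)$, then the optimal space over all streaming algorithms with free randomness is $(1\pm o(1))\,\varepsilon^{-1}\ln(1/\delta)\log_2(\varepsilon N)$ bits (Theorem 5).
5. Finding $\phi$-heavy hitters with a fixed relative gap takes $(1\pm o(1))\,\phi^{-1}\ln n\log_2N$ bits, when $N\ge n$ and $\phi,\delta\to0$ with $1/(\phi\delta)=n^{o(1)}$ (Theorem 6).

For example, at $\varepsilon=10^{-3}$ and $\delta=10^{-6}$ the CM sketch has 38,066 counters. The sketch in the first result has 14,509, and Corollary 1 shows that 13,809 are necessary.

Two technical points deserve mention.

- The CM analysis applies the Markov inequality to each counter separately. That inequality is tight only if all the noise sits at the threshold being tested. We test one noise distribution at $r$ different thresholds, and it cannot be tight at all of them. The failure probability drops by a factor $r!/r^r$, roughly $e^{-r}$, which removes the constant $e$.
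- The hard input for the lower bound consists of geometrically increasing counts that are deleted one by one. It comes from Do Ba et al. [8] and Jowhari, Sağlam and Tardos [11]. Our part is an analysis of it that loses no constant factor. The main new finding is that a sketch can match the resulting bound.

Section 2 fixes the models. Sections 3 and 4 describe and analyze the sketch, and Section 5 proves the lower bounds. Section 6 treats heavy hitters, Section 7 compares our results with earlier work, and Section 8 concludes.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. Throughout, $0<\varepsilon,\delta<1$, and the input and the query are fixed independently of the algorithm's random choices. We use two models.

- A *linear sketch* with $m$ counters draws a real $m\times n$ matrix $A$ from any distribution and keeps $A\boldsymbol a$. Its answers are measurable functions of $A\boldsymbol a$, the query and its random choices. Its guarantee must hold for every real $\boldsymbol a\ge0$.
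- A *streaming algorithm* with $S$ bits receives integer updates, with $\boldsymbol a\ge0$ and $\|\boldsymbol a\|_1\le N$ at all times. Between updates it is in one of $2^S$ states. It need not be linear. Unless we say otherwise, its random string is not charged.

Our lower bounds also apply to the *$\eta$-relaxed guarantee*, which is (1) except that $\hat a_i<a_i$ is allowed with probability at most $\eta$.

A *word* holds one counter, item or array index. When we use pairwise independent hash functions, we need only that two distinct items collide with probability at most the reciprocal of the size of the range. The family of Carter and Wegman [3] provides this for every range, with $O(\log n)$ bits and $O(1)$ word operations.

Information is measured in nats. We write $\mathsf I$ for mutual information and $H$ for the binary entropy function, and we use the chain rule and the data processing inequality [6].

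## 3. Harmonic sketches

### 3.1. Data structure

A *row* of width $w$ and order $r$ has an array $\mathit{count}$ of $w$ counters, initially zero, indexed by $\mathbb Z_w$. It has $r$ hash functions $h_1,\dots,h_r:[n]\to\mathbb Z_w$, and each item $j$ has positive weights $u_1(j),\dots,u_r(j)$. A sketch consists of $d$ independent rows.

The basic choice gives every item the *harmonic weights*

$$u_k=\sum_{l=k}^{r}\frac1l,\qquad k=1,\dots,r .$$

With $u_{r+1}=0$, these satisfy

$$u_k-u_{k+1}=\frac1k,\qquad \sum_{k=1}^r u_k=r. \tag{2}$$

Only the ratios of the weights matter. Order 1 is the CM sketch, order 2 has weights $3:1$, and order 3 has weights $11:5:2$.

### 3.2. Update procedure

To process $(i,c)$, perform the following in every row, for $k=1,\dots,r$:

$$\mathit{count}[h_k(i)]\leftarrow \mathit{count}[h_k(i)]+c\,u_k(i).$$

The counters are linear in $\boldsymbol a$, so sketches with the same random choices can be merged by addition.

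## 4. Approximate query answering using harmonic sketches

### 4.1. Point query

*Estimation procedure*

Within a row, let $U_k(i)$ be the sum of $u_l(i)$ over all $l$ with $h_l(i)=h_k(i)$. This is the total weight that $i$ puts in that cell. The estimate of the row is

$$\min_k\ \mathit{count}[h_k(i)]\,/\,U_k(i),$$

and $\hat a_i$ is the least of the row estimates. The values $U_k(i)$ can be found in $O(r)$ time by applying the update $(i,1)$, reading the changes and undoing it.

Let $y$ be the array of contributions to a row from items other than $i$. Then $y\ge0$ and $\mathit{count}[h_k(i)]=U_k(i)a_i+y[h_k(i)]$. Since $U_k(i)\ge u_k(i)$,

$$0\ \le\ (\text{row estimate})-a_i\ \le\ \min_k\frac{y[h_k(i)]}{u_k(i)}. \tag{3}$$

Thus no version of the sketch ever underestimates. The case $\boldsymbol a=0$ is trivial, so in the proofs of this section we scale to $\|\boldsymbol a\|_1=1$.

The following lemma takes the place of the Markov inequality.

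**Lemma 1.** *Let $X_1,\dots,X_r$ be independent copies of a non-negative random variable $X$. Let $J_1,\dots,J_r\subset[0,\infty)$ be disjoint intervals of finite positive lengths $\ell_1,\dots,\ell_r$. Let $\tau_k$ be uniform in $J_k$, independently of everything else. Then*

$$\Pr[\forall k.\ X_k>\tau_k]\le\Big(\frac{\mathsf E X}{r}\Big)^{r}\prod_{k=1}^r\frac1{\ell_k}.$$

*The same bound holds if each $\tau_k$ is the right endpoint of $J_k$.*

**Proof.** Put $p_k=\int_{J_k}\Pr[X>t]\,dt$, so that $\Pr[X_k>\tau_k]=p_k/\ell_k$. The intervals are disjoint, so

$$\sum_kp_k\le\int_0^\infty\Pr[X>t]\,dt=\mathsf EX.$$

By the inequality of arithmetic and geometric means, $\prod_kp_k\le(\mathsf EX/r)^r$. The $r$ events are independent, which gives the bound. Moving the thresholds to the right endpoints can only decrease the probability. □

**Theorem 1.** *With harmonic weights and independent, fully random hash functions, $a_i\le\hat a_i$ always, and*

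$$\Pr\big[\hat a_i>a_i+\varepsilon\|\boldsymbol a\|_1\big]\le\Big(\frac{r!}{(\varepsilon w)^r}\Big)^{d}.$$

**Proof.** Consider one row and condition on the hash values of all items other than $i$. This fixes $y$, whose entries sum to at most $r$ by (2). The variables $X_k=y[h_k(i)]/\varepsilon$ are then independent and identically distributed, with mean at most $r/(\varepsilon w)$.

By (3), the row errs by more than $\varepsilon$ only if $X_k>u_k$ for all $k$. Apply Lemma 1 with $J_k=(u_{k+1},u_k]$, which has length $1/k$. The probability is at most $r!/(\varepsilon w)^r$. The sketch fails only if all $d$ independent rows fail. □

Taking $w=\lceil e(r!)^{1/r}/\varepsilon\rceil$ and $d=\lceil\ln(1/\delta)/r\rceil$ gives (1). Up to rounding, an update touches $\ln(1/\delta)$ counters, just as in the CM sketch, and the number of counters is

$$C_r\,\varepsilon^{-1}\ln(1/\delta),\qquad C_r=\frac{e\,(r!)^{1/r}}{r}.$$

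Here $C_1=e$ is the bound of [5], $C_2<1.93$, and $C_r\to1$.

The proof also explains the choice of weights. Decreasing weights with gaps $\ell_k$ have total $\sum_k k\ell_k$. For a given total, $\prod_k\ell_k$ is largest when $k\ell_k$ is constant.

### 4.2. Perturbed weights

With one row and $\varepsilon w=r$, Theorem 1 gives a failure probability of about $\sqrt{2\pi r}\,e^{-r}$. The square root arises because each weight sits at the top of its interval. We remove it by using Lemma 1 in full. Put

$$\ell_k=\frac1{k-\frac12},\qquad t_k=\sum_{l=k}^r\ell_l,\qquad J_k=(t_{k+1},t_k],$$

with $t_{r+1}=0$. The *perturbed weight* $u_k(j)$ is uniform in $J_k$, independently over all $k$ and $j$. Like the cell $h_k(j)$, it is supplied by a fully random hash function.

**Theorem 2.** *Let $w=\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ and let $r$ be an integer nearest to $\varepsilon w$. One row of width $w$ and order $r$, with perturbed weights and fully random hashing, satisfies (1).*

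**Proof.** Write $c=\varepsilon w$. Since $c>\ln2$, we have $r\ge1$. We show that the failure probability is at most $2e^{-c}$, which is at most $\delta$.

Let $W_j=\sum_ku_k(j)$, and let $W$ have the common distribution of these totals. Then

$$\mathsf EW=\sum_k(t_k-\ell_k/2)=\sum_k(k-\tfrac12)\ell_k=r.$$

Condition on the cells and weights of all items other than $i$. The entries of $y$ sum to $V=\sum_{j\ne i}a_jW_j$. Apply Lemma 1 with $X_k=y[h_k(i)]/\varepsilon$, which has mean $V/c$, and $\tau_k=u_k(i)$. Using (3) and removing the conditioning,

$$\Pr[\hat a_i>a_i+\varepsilon]\le \mathsf E\big[(V/r)^r\big]\cdot c^{-r}\prod_{k=1}^r(k-\tfrac12). \tag{4}$$

Since $\sum_{j\neq i}a_j\le1$, the triangle inequality in $L_r$ gives $\mathsf EV^r\le\mathsf EW^r$. We now use $x\le e^{x-1}$, then $\sinh(x)/x\le e^{x^2/6}$, and finally $\sum_{k\ge1}(k-\frac12)^{-2}=\pi^2/2$:

$$\mathsf E\big[(W/r)^r\big]\le\mathsf Ee^{W-r}=\prod_k\frac{\sinh(\ell_k/2)}{\ell_k/2}\le\exp\Big(\sum_k\frac{\ell_k^2}{24}\Big)\le e^{\pi^2/48}.$$

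The ratio $s!/(\sqrt s\,(s/e)^s)$ in Stirling's formula decreases with $s$. Hence

$$\prod_{k=1}^r(k-\tfrac12)=\frac{(2r)!}{4^r\,r!}\le\sqrt2\,(r/e)^r .$$

Finally, $c^{-r}(r/e)^r=e^{-c+g}$, where

$$g=\int_r^c\frac{x-r}{x}\,dx\le\frac{(c-r)^2}{2\min(c,r)}\le\frac18 .$$

For $c\ge1$ the last step follows from $|c-r|\le\frac12$. For $\ln2<c<1$ we have $r=1$, and the fraction is below $0.07$.

So (4) is at most $\sqrt2\,e^{\pi^2/48+1/8}\,e^{-c}<1.97\,e^{-c}$. □

An update touches at most $r\le\ln(2/\delta)+\varepsilon+\frac12<\ln(1/\delta)+3$ counters.

### 4.3. Integer weights and limited randomness

The proof of Theorem 1 needs the cells of $i$ to be independent of the array $y$. We can nearly arrange this using little randomness. For each $k$, independently choose

- pairwise independent functions $f_k:[n]\to\mathbb Z_w$ and $g_k:[n]\to[G]$, and
- a table $s_k$ of $G$ independent uniform elements of $\mathbb Z_w$.

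Then set

$$h_k(j)=f_k(j)+s_k[g_k(j)]\pmod w. \tag{5}$$

Hash functions of this form go back to Dietzfelbinger and Meyer auf der Heide [7].

**Theorem 3.** *Let $r\ge2$. Use the hash functions (5) and the integer weights $\lceil ru_k\rceil$, where the $u_k$ are the harmonic weights. Set*

$$w=\Big\lceil(41\sqrt r)^{1/r}\,\frac r\varepsilon\Big\rceil,\qquad G=\lceil2r(r+1)^2e^r\rceil,\qquad d=\Big\lceil\frac{\ln(1/\delta)}r\Big\rceil .$$

*This sketch satisfies (1), and no counter exceeds $r(r+1)\|\boldsymbol a\|_1$.*

*Suppose that $\varepsilon,\delta\to0$ and $r\to\infty$, with $r\le\min\{\sqrt{\ln(1/\delta)},\frac12\ln(1/\varepsilon)\}$. Then the counters and hash functions together occupy $(1+o(1))\,\varepsilon^{-1}\ln(1/\delta)$ words. Updates and queries take $O(\log(1/\delta))$ time.*

**Proof.** In each row, the weights of an item sum to some $W\le r(r+1)$. This bounds the counters. To prove (1), it suffices to show that one row fails with probability at most $e^{-r}$.

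For $j\ne i$, call the pair $(j,l)$ *near* if $g_l(j)=g_l(i)$, and *far* otherwise. This pair contributes $a_j\lceil ru_l\rceil$ to cell $h_l(j)$. Split $y=y^{\rm far}+y^{\rm near}$ accordingly.

Put $\varepsilon_1=\varepsilon r/(r+1)$ and $\varepsilon_2=\varepsilon/(r+1)$. Then $\varepsilon\lceil ru_k\rceil\ge\varepsilon_1ru_k+\varepsilon_2$. By (3), failure of the row implies one of two events:

- (A) $y^{\rm far}[h_k(i)]>\varepsilon_1ru_k$ for every $k$;
- (B) $y^{\rm near}[h_k(i)]>\varepsilon_2$ for some $k$.

For (A), condition on all random choices except the $r$ table entries $s_k[g_k(i)]$. This fixes $y^{\rm far}$ and leaves $h_1(i),\dots,h_r(i)$ independent and uniform. The variables $X_k=y^{\rm far}[h_k(i)]/(\varepsilon_1r)$ have mean at most $W/(\varepsilon_1rw)\le(r+1)^2/(r\varepsilon w)$. Apply Lemma 1 as in Theorem 1, and use $r!\le e\sqrt r\,(r/e)^r$:

$$\Pr[\mathrm A]\le\Big(1+\frac1r\Big)^{2r}\frac{r!}{(\varepsilon w)^r}\le\frac{e^3}{41}\,e^{-r}<\frac12e^{-r}.$$

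For (B), fix $k$, $l$ and $j\ne i$. The probability that $(j,l)$ is near and $h_l(j)=h_k(i)$ is at most $1/(Gw)$. Indeed, if $l=k$, this event requires $i$ and $j$ to collide under both $g_k$ and $f_k$. If $l\ne k$, then $h_k(i)$ is uniform and independent of $(f_l,g_l,s_l)$.

Hence $\mathsf E\,y^{\rm near}[h_k(i)]\le W/(Gw)$. By the Markov inequality, a union bound over $k$, and $\varepsilon w\ge r$,

$$\Pr[\mathrm B]\le\frac{rW}{Gw\varepsilon_2}\le\frac{r(r+1)^2}{G}\le\frac12e^{-r}.$$

This proves (1).

In the stated limit, $dr=(1+o(1))\ln(1/\delta)$, $w=(1+o(1))r/\varepsilon$ and $G=O(r^3\varepsilon^{-1/2})=o(1/\varepsilon)$. There are $dw$ counters, the hash functions take $O(drG)$ words, and each operation takes $O(dr)$ time. □

## 5. Lower bounds for approximate query answering

### 5.1. Shortlists

We first bound the space for a weaker task, which will serve for both point queries and heavy hitters. A summary *shortlists with parameters* $(\theta,\eta,p)$ if, given any positive $M\ge\|\boldsymbol a\|_1$, it produces a set $L\subseteq[n]$ such that, for every fixed input,

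- each $i$ with $a_i>\theta M$ belongs to $L$ with probability at least $1-\eta$, and
- $\mathsf E|L|\le pn$.

**Lemma 2.** *Let $0<\theta,p<1$ and $0\le\eta\le\frac12$. Put*

$$\kappa=(1-\eta)\ln\frac1p-H(\eta),\qquad\lambda=\ln\frac1{1-\theta}.$$

*A linear sketch that shortlists with parameters $(\theta,\eta,p)$ has at least $\kappa/\lambda$ counters. If $N\ge1/\theta$, a streaming algorithm that does so uses at least $\lfloor\ln(\theta N)/\lambda\rfloor\,\kappa/\ln2$ bits.*

**Proof.** *The input.* Define integers by

$$M_0=1,\qquad c_t=\Big\lfloor\frac{\theta M_{t-1}}{1-\theta}\Big\rfloor+1,\qquad M_t=M_{t-1}+c_t .$$

Then $c_t>\theta M_t$. Also $M_t\le e^\lambda M_{t-1}+1$, so

$$M_t\le\sum_{s=0}^te^{\lambda s}\le e^{\lambda t}/\theta. \tag{6}$$

Let $Z_1,\dots,Z_T$ be independent uniform items. Let $\boldsymbol\xi\ge0$ be an independent vector with $\|\boldsymbol\xi\|_1\le1$, to be chosen below. Writing $\mathbf 1_j$ for the $j$th unit vector, put

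$$\boldsymbol a^{(t)}=\boldsymbol\xi+\sum_{s\le t}c_s\mathbf 1_{Z_s}.$$

Then $\|\boldsymbol a^{(t)}\|_1\le M_t$, and entry $Z_t$ of $\boldsymbol a^{(t)}$ exceeds $\theta M_t$. Let $R$ denote all random choices of the algorithm, and let $\sigma$ be its summary after $\boldsymbol a^{(T)}$ has been inserted.

*The information in the summary.* Given $\sigma$, $R$ and $Z_{>t}$, we can delete the last $T-t$ insertions. We can then produce a shortlist $L_t$ for $\boldsymbol a^{(t)}$, using $M=M_t$.

Under the joint distribution of $(Z_t,L_t)$, the event $Z_t\in L_t$ has probability $\alpha\ge1-\eta$. Under the product of the two marginals, it has probability $\beta=\mathsf E|L_t|/n\le p$. By data processing for relative entropy,

$$\mathsf I(Z_t;L_t)\ge\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}\ge\alpha\ln\frac1\beta-H(\alpha)\ge\kappa .$$

Since $Z_t$ is independent of $(R,Z_{>t})$,

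$$\mathsf I(Z_t;\sigma\mid R,Z_{>t})=\mathsf I(Z_t;\sigma,R,Z_{>t})\ge\mathsf I(Z_t;L_t).$$

Summing over $t$ by the chain rule gives

$$\mathsf I(Z_1,\dots,Z_T;\sigma\mid R)\ge T\kappa. \tag{7}$$

*Streaming algorithms.* Take $\boldsymbol\xi=0$ and $T=\lfloor\ln(\theta N)/\lambda\rfloor$. By (6), every stream used above keeps $\boldsymbol a\ge0$ and $\|\boldsymbol a\|_1\le N$. The left side of (7) is at most $S\ln2$, which proves the claim.

*Linear sketches.* Take $\boldsymbol\xi$ uniform in $[0,1/n]^n$. Fix $R$, and let the resulting matrix $A$ have rank $m'\le m$. If $m'=0$ the sketch carries no information, so suppose $m'\geq1$.

Discard dependent rows of $A$. Choose an $m'\times m'$ submatrix with largest absolute determinant, and multiply on the left by its inverse. This gives a matrix $A'$ such that $A'\boldsymbol a$ and $A\boldsymbol a$ determine each other. The matrix $A'$ contains an identity submatrix, and by Cramer's rule all its entries lie in $[-1,1]$.

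The vector $A'\boldsymbol a^{(T)}$ lies in $[-M_T,M_T]^{m'}$, so its differential entropy is at most $m'\ln(2M_T)$. Given $Z_1,\dots,Z_T$ and the coordinates of $\boldsymbol\xi$ outside the identity columns, it is uniform on a cube of side $1/n$. Its differential entropy given $Z_1,\dots,Z_T$ alone is therefore at least $-m'\ln n$.

Subtracting these bounds, averaging over $R$, and using (6) and (7), we get

$$T\kappa\le m\ln(2nM_T)\le m\big(\lambda T+\ln(2n/\theta)\big).$$

Divide by $T$ and let $T\to\infty$. □

### 5.2. Linear sketches

**Theorem 4.** *Let $\eta\le\frac12$, and let $\gamma>0$ be such that $\theta=(1+\gamma)\varepsilon$ and $p=\delta+1/(\gamma\varepsilon n)$ are both less than 1. A linear sketch with $m$ counters that gives the $\eta$-relaxed guarantee satisfies*

$$m\ge\frac{(1-\eta)\ln(1/p)-H(\eta)}{\ln(1/(1-\theta))}.$$

*In particular, if $\varepsilon,\delta,\eta\to0$ and $n\ge1/(\varepsilon\delta)$, then $m\ge(1-o(1))\,\varepsilon^{-1}\ln(1/\delta)$.*

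**Proof.** Put each of the $n$ point queries to a copy of the summary, and let $L=\{i:\hat a_i>\theta M\}$. An item with $a_i>\theta M$ is omitted only if it is underestimated, which has probability at most $\eta$.

At most $1/(\gamma\varepsilon)$ items have $a_i>\gamma\varepsilon M$. Any other item enters $L$ only if its error exceeds $\varepsilon M\ge\varepsilon\|\boldsymbol a\|_1$, which has probability at most $\delta$. So $\mathsf E|L|\le pn$, and Lemma 2 applies.

For the last statement take $\gamma=1/\ln(1/\delta)$. Then $p\le\delta(1+\ln(1/\delta))$, so $\kappa\ge(1-o(1))\ln(1/\delta)$, while $\lambda=(1+o(1))\varepsilon$. □

**Corollary 1.** *Let $m^*(\varepsilon,\delta)$ be the least $m$ such that, for every $n$, some linear sketch with $m$ counters satisfies (1). For all $\varepsilon,\delta\in(0,1)$,*

$$\Big(\frac1\varepsilon-1\Big)\ln\frac1\delta\ \le\ \frac{\ln(1/\delta)}{\ln(1/(1-\varepsilon))}\ \le\ m^*(\varepsilon,\delta)\ \le\ \Big\lceil\frac1\varepsilon\ln\frac2\delta\Big\rceil .$$

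**Proof.** The first inequality follows from $\ln(1/(1-\varepsilon))\le\varepsilon/(1-\varepsilon)$. For the second, set $\eta=0$ in Theorem 4, let $n\to\infty$, and then let $\gamma\to0$. The third is Theorem 2. □

In other words, the best failure probability that $m$ counters can achieve for all $n$ lies between $(1-\varepsilon)^m$ and $2e^{-\varepsilon m}$. When $\varepsilon^2m\to0$, these differ by a factor $2+o(1)$.

### 5.3. Streaming algorithms

Weighted counters are slightly longer than unweighted ones. The next theorem shows that the saving survives when space is measured in bits, and that nonlinear algorithms cannot improve the leading constant.

**Theorem 5.** *Let $\varepsilon,\delta\to0$ and $\varepsilon N\to\infty$, with $n\ge1/(\varepsilon\delta)$. The least space of a streaming algorithm satisfying (1) is*

$$(1\pm o(1))\,\varepsilon^{-1}\ln(1/\delta)\,\log_2(\varepsilon N)\ \text{ bits}.$$

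*The same holds for the $\eta$-relaxed guarantee with $\eta\to0$. If $\log n=o(\varepsilon^{-1}\log(\varepsilon N))$, it also holds when the stored random bits are charged.*

**Proof.** For the lower bound, use the shortlist from the proof of Theorem 4 with $\gamma=1/\ln(1/\delta)$, and apply the streaming part of Lemma 2.

For the upper bound, use Theorem 3, with $r\to\infty$ slowly enough that also $r\le\ln(\varepsilon N)$. A row consists of $w$ non-negative integers with sum at most $WN$, where $W/w\le(r+1)\varepsilon$. The number of possible rows is at most

$$\binom{WN+w}{w}\le\big(e(1+(r+1)\varepsilon N)\big)^w.$$

So a row can be stored in $(1+o(1))\,w\log_2(\varepsilon N)$ bits, and $dw=(1+o(1))\,\varepsilon^{-1}\ln(1/\delta)$.

The hash functions take $O(dr(G\log w+\log n))$ bits. Since $G\log w=o(1/\varepsilon)$, this is of lower order under the stated condition on $n$. □

We make no claim about update time for this packed encoding. When $1/\varepsilon=N^{o(1)}$, ordinary counters of fixed width already attain the bound, and the time bounds of Theorem 3 apply.

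## 6. Application to heavy hitters

Let $0<\varepsilon<\phi<1$. The heavy hitters problem asks, for $\boldsymbol a\neq0$, for a set that contains every $i$ with $a_i\ge\phi\|\boldsymbol a\|_1$ and no $i$ with $a_i<(\phi-\varepsilon)\|\boldsymbol a\|_1$. The answer must be correct with probability at least $1-\delta$.

**Theorem 6.** *Fix the ratio $\varepsilon/\phi\in(0,1)$. Let $n\to\infty$ and $\phi,\delta\to0$, with $1/(\phi\delta)=n^{o(1)}$. The least number of counters in a linear sketch for heavy hitters is $(1\pm o(1))\,\phi^{-1}\ln n$. For $N\ge n$, the least space of a streaming algorithm is $(1\pm o(1))\,\phi^{-1}\ln n\log_2N$ bits, whether or not the stored random bits are charged.*

**Proof.** A correct answer has at most $1/(\phi-\varepsilon)$ items. Replacing any larger answer by the empty set gives a shortlist with $\theta=\phi$, $\eta=\delta$ and $p=1/((\phi-\varepsilon)n)$. Here $\kappa=(1-o(1))\ln n$, $\lambda=(1+o(1))\phi$ and $\ln(\phi N)=(1-o(1))\ln N$. Lemma 2 gives both lower bounds.

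For the upper bounds, let $\gamma=1/\ln n$ and keep three structures:

1. a counter for $\|\boldsymbol a\|_1$;
2. the sketch of Theorem 3, with accuracy $(1-\gamma)\phi$ and failure probability $\delta/(2n)$;
3. a CM sketch with accuracy $\varepsilon$ and failure probability $\delta\gamma\phi/2$.

Report $i$ if both sketches estimate $a_i$ to be at least $\phi\|\boldsymbol a\|_1$. Neither sketch underestimates, so every heavy hitter is reported.

With probability at least $1-\delta/2$, the harmonic sketch rejects all items with $a_i<\gamma\phi\|\boldsymbol a\|_1$. There are at most $1/(\gamma\phi)$ other items. With probability at least $1-\delta/2$, the CM sketch rejects all of these that have $a_i<(\phi-\varepsilon)\|\boldsymbol a\|_1$.

The harmonic sketch has $(1+o(1))\,\phi^{-1}\ln n$ counters. The CM sketch has $O(\phi^{-1}\log(1/(\delta\gamma\phi)))=o(\phi^{-1}\ln n)$. Every counter is at most $r(r+1)N$, and so fits in $(1+o(1))\log_2N$ bits. The hash functions take $o(\phi^{-1}\ln n)$ words of $O(\log n)$ bits each. □

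The leading constant does not depend on the ratio $\varepsilon/\phi$. For $N$ polynomial in $n$, the order of magnitude $\Theta(\phi^{-1}\log^2n)$ was known from [5,11]. Our reporting procedure scans all $n$ items; much faster reporting is possible if constant factors in space are not a concern [12]. Deletions are essential to the lower bound, since streams of insertions admit smaller summaries [1].

## 7. Comparison of sketch techniques

Table 1 lists the coefficient of $\varepsilon^{-1}\ln(1/\delta)$ in the number of counters needed for (1), as $\varepsilon,\delta\to0$ with $n$ large.

**Table 1.** Leading constants for the count-min guarantee.

| Method | Source | Weights | Hashing | Constant |
|---|---|---|---|---|
| CM sketch | [5] | 1 | pairwise | $\le e\approx2.72$ |
| CM sketch | see below | 1 | fully random | $\ge2.08$ |
| Harmonic, order 2 | Theorem 1 | 3, 1 | fully random | $\le1.93$ |
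| Harmonic, order 3 | Theorem 1 | 11, 5, 2 | fully random | $\le1.65$ |
| Harmonic, order 4 | Theorem 1 | 25, 13, 7, 3 | fully random | $\le1.51$ |
| Harmonic, perturbed | Theorem 2 | real | fully random | $1$ |
| Harmonic, growing order | Theorem 3 | integer | pairwise, with tables | $1$ |
| Any linear sketch | Theorem 4 | any | any | $\ge1$ |

The second line is the usual Bloom filter calculation. Give count 1 to $K=\lceil1/\varepsilon\rceil-1$ items and query an absent item. The query fails if it meets a collision in every row, so $\delta\ge(1-e^{-K/w})^d$. The maximum of $-x\ln(1-e^{-x})$ over $x>0$ is $\ln^22$. Hence $wd\ge K\ln(1/\delta)/\ln^22$. We know of no earlier linear sketch that gives (1) for all non-negative vectors with a smaller constant.

Several ingredients of our construction have appeared before. Spectral Bloom filters [4] send several hash functions into one array and return a minimum, using unit increments. Rottenstreich, Kanizo and Keslassy [15] use unequal increments in counting Bloom filters for membership queries. Their gain comes from recognizing which small sums of increments are possible.

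The closest construction is that of Li, Zhang and Zhang [13,14]. They recover non-negative signals using the same estimator as ours, a minimum of counters divided by weights. Their weights are independent, maximally skewed $\alpha$-stable variables. For exactly $K$-sparse signals they obtain about $K\ln(n/\delta)$ measurements as $\alpha\to0$. As $\alpha\to1$, the case corresponding to the $L_1$ norm, their bound for sparse matrices is about $eK\ln(n/\delta)$ [14]. Our sketch differs in giving each item exactly one weight from each of $r$ prescribed intervals. This is what allows Lemma 1 to control arbitrary noise through its mean alone.

Ting [16] keeps the CM array and improves the estimator, using the empirical distribution of the counters. Theorems 4 and 5 bound the worst-case performance of every such estimator.

Among lower bounds, Indyk, Narayanan and Woodruff [10] study sketches that never underestimate. Their dimension bound for the $L_1$ norm is $\Omega(\min\{n,1/\varepsilon\})$. Eslami et al. [9] derive memory bounds for frequency sketches from lower bounds for filters. Lemma 2 can be read as applying a filter bound at every scale of counts, with the scales separated by deletions as in [8,11].

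## 8. Conclusions

For small $\varepsilon$ and $\delta$ and large $n$, the space bound of [5] for non-negative point queries can be improved by a factor $e$, and asymptotically by no more. The improvement keeps linearity, one-sided error and $O(\log(1/\delta))$ update time.

Some questions remain. We have not shown that pairwise independence suffices without the tables in (5). For fixed $\varepsilon$ and $\delta\to0$, the two sides of Corollary 1 differ by a factor $1+O(\varepsilon)$. We have also not determined the optimal constants for inner product queries, or for point queries on vectors with negative entries.
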